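# Compression Sizes for the Majority Vote: From a Vacuous C-bound to a Threshold at the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Germain et al. (2015) control the risk of a majority vote by the C-bound, and extend their PAC-Bayesian analysis to voters that are each built from $\lambda$ training examples. We determine how large $\lambda$ must be for this analysis to cover all classes of VC dimension $d$. The answer is exactly $d$. When $\lambda<d$, for any reconstruction function with finitely many messages and any sample size, there is a distribution labeled by a halfspace of $\mathbb R^d$ on which, with high probability, every majority vote has a true C-bound arbitrarily close to 1. In particular, no kernel or similarity function gives the MinCq algorithm a distribution-free C-bound guarantee for halfplanes. When $\lambda=d$, every class of VC dimension $d$ has explicit voters with which MinCq reaches an arbitrarily small C-bound, and the PAC-Bayesian bounds without Kullback-Leibler divergence certify it. Finally, we show that the margin of this construction is nearly optimal.

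## 1. Previous Work

We work in the framework of Germain et al. (2015), and several of our tools come from elsewhere.

The lower bound uses the Hilbert kernel $1/s$, which underlies the known margin and discrepancy bounds for thresholds (Forster et al., 2003; Braverman and Weinstein, 2012). It also uses the fact that nearly diagonal matrices have large rank (see Alon, 2009), and a box of shifts in the spirit of the cylinder arguments of Babai et al. (1992).

The voter of the upper bound is a fractional version of the one-inclusion predictor of Haussler et al. (1994). That such a predictor beats random guessing with $d$ examples already follows from the density bound of Rubinstein et al. (2006). Our formula for it uses the vanishing product found in algebraic proofs of Sauer's lemma (Smolensky, 1997).

## 2. Introduction

The C-bound (Breiman, 2001; Lacasse et al., 2006) controls the risk of a majority vote through the first two moments of its margin. Germain et al. (2015) estimate it with PAC-Bayesian theorems and minimize it with the MinCq algorithm. To handle kernels, they let each voter be reconstructed from at most $\lambda$ training examples and a message. The case $\lambda=1$ contains the voters $\pm k(x_i,\cdot)$ for an arbitrary similarity function $k$, as studied by Balcan and Blum (2006).

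This is a lot of freedom. The function $k$ need not be positive definite, symmetric or continuous, and the weights are arbitrary. Already with $\lambda=1$, a vote can fit any labeling of distinct training points. We therefore ask how far the approach can go: for a class of VC dimension $d$, which compression size allows a small true C-bound on every realizable distribution?

Known upper bounds need more than $d$ examples per voter. The votes of Moran and Yehudayoff (2016) use voters built from $O(d)$ examples, with a constant that grows with the accuracy asked of the voters. A single consistent voter can be built from a near-quadratic number of examples (Cai et al., 2026). Schemes of size exactly $d$ exist for special classes, such as maximum classes (Floyd and Warmuth, 1995).

Known lower bounds leave even $\lambda=1$ open. Livni and Moran (2020) show that PAC-Bayesian bounds cannot explain the learnability of thresholds, but their voters do not depend on the data. Kamath et al. (2020) bound the sample size of kernel methods from below by studying the span of the functions $k(x_i,\cdot)$ under a fixed input distribution. They also show that the resulting quantity is at most $O(d)\cdot O(1/\epsilon)^d$ for a class of VC dimension $d$. This method thus cannot exclude all sample sizes.

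Section 4 shows that $\lambda=d-1$ fails for a class of halfspaces of VC dimension $d$. At any sample size, the whole linear span of the voters can be made almost orthogonal to the labels. The true C-bound is then close to 1 for all posteriors, so no sharper PAC-Bayesian theorem and no better algorithm can make it small.

Section 5 shows that $\lambda=d$ succeeds for every class of VC dimension $d$, even with voters that ignore the labels. MinCq then reaches a C-bound of $\epsilon$ with a margin of $2^{-O(d)}\epsilon^{d+1/2}$. Section 6 shows that no aligned posterior of the same compression size can guarantee a margin above $2^{O(d)}\epsilon^{d}$. We conclude in Section 7.

## 3. Basic Definitions

Let $D$ be a distribution on $\mathcal X\times\{-1,1\}$, and let $S=\langle(x_1,y_1),\dots,(x_m,y_m)\rangle\sim D^m$. We also write $S$ for the empirical distribution, and $D'$ for either $D$ or $S$. We say that $D$ is *realizable* by a class $\mathcal H$ of binary classifiers if some $h\in\mathcal H$ has zero risk on $D$. We write $[m]=\{1,\dots,m\}$.

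**Definition 1.** Let $\mathcal I_\lambda$ be the set of sequences of at most $\lambda$ indices from $[m]$, and let $\Sigma$ be a finite or countable set of messages. A *reconstruction function of size $\lambda$* maps a subsequence $S_{\mathbf i}$, with $\mathbf i\in\mathcal I_\lambda$, and a message $\sigma\in\Sigma$ to a voter $\mathcal R(S_{\mathbf i},\sigma):\mathcal X\to[-1,1]$. Repeated indices are allowed.

Priors $P$ and posteriors $Q$ are distributions on $\mathcal I_\lambda\times\Sigma$. A posterior defines
$$F_Q=\mathbf E_{(\mathbf i,\sigma)\sim Q}\,\mathcal R(S_{\mathbf i},\sigma),\qquad B_Q=\operatorname{sgn}F_Q,\qquad M_Q(x,y)=yF_Q(x).$$
The first two moments of the margin $M_Q$ under $D'$ are denoted by $\mu_1(M_Q^{D'})$ and $\mu_2(M_Q^{D'})$. The Gibbs risk is $R_{D'}(G_Q)=(1-\mu_1(M_Q^{D'}))/2$. The *C-bound* is
$$\mathcal C_Q^{D'}=1-\frac{\mu_1(M_Q^{D'})^2}{\mu_2(M_Q^{D'})}$$
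when the first moment is positive, and we set it to 1 otherwise. Equivalently (see Wu et al., 2021),
$$\mathcal C_Q^{D'}=\min_{\rho\ge0}\ \mathbf E_{D'}(1-\rho M_Q)^2, \tag{1}$$
and the minimizer is $\rho=\mu_1/\mu_2$ when $\mu_1>0$. Hence the risk $R_{D'}(B_Q)=\Pr_{D'}(M_Q\le0)$ is at most $\mathcal C^{D'}_Q$.

A reconstruction function is *self-complemented* if $\Sigma$ has an involution $\sigma\mapsto-\sigma$ with $\mathcal R(\cdot,-\sigma)=-\mathcal R(\cdot,\sigma)$. A posterior is then *aligned* on $P$ if
$$Q(\mathbf i,\sigma)+Q(\mathbf i,-\sigma)=P(\mathbf i,\sigma)+P(\mathbf i,-\sigma)\quad\text{for all }(\mathbf i,\sigma).$$
It is *quasi-uniform* if it is aligned on a uniform prior. Given $\mu>0$, MinCq minimizes $\mu_2(M^S_Q)$ over the quasi-uniform posteriors with $\mu_1(M^S_Q)=\mu$.

The next result is Theorems 41 and 42 of Germain et al. (2015), each applied with $\delta/2$ and slightly weakened. When we use it, we assume as usual that the reconstruction function is measurable.

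**Theorem 2 (Germain et al., 2015).** *For any self-complemented reconstruction function of size $\lambda\ge1$ with $\Sigma=\{-1,1\}^\lambda$, any $m\ge4\lambda$, any distribution $D$, any prior $P$ and any $\delta\in(0,1]$, we have*
$$\Pr_{S\sim D^m}\left(\begin{array}{l}\text{for all } Q \text{ aligned on } P:\\ \mu_1(M_Q^D)\ge\mu_1(M_Q^S)-\Delta_\lambda\ \text{ and }\ \mu_2(M_Q^D)\le\mu_2(M_Q^S)+\Delta_\lambda\end{array}\right)\ge1-\delta,$$
*where $\Delta_\lambda=\sqrt{\frac4m\big[8\lambda+\ln\frac{4\sqrt m}{\delta}\big]}$.*

## 4. A Vacuous C-bound Below the VC Dimension

This section proves the lower bound. We first define distributions whose examples lie at all scales of distance from a hyperplane (Section 4.1). We then show that a function of small norm under one of them has little correlation with the labels of most nearby ones (Section 4.2). A rank argument turns this into a statement about linear spans of voters (Section 4.3), from which the results on majority votes follow (Section 4.4).

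### 4.1 A Family of Hard Distributions

Write the points of $\mathbb R^d$ as $x=(a,b)$, with $a\in\mathbb R^{d-1}$ and $b\in\mathbb R$. Identify $w\in\mathbb R^d$ with the affine function $w(a)=\langle w,(a,1)\rangle$. Let $h_w(a,b)=1$ if $b>w(a)$, and $h_w(a,b)=-1$ otherwise. The class $\mathcal L_d=\{h_w:w\in\mathbb R^d\}$ has VC dimension $d$ (Wenocur and Dudley, 1981).

Given positive integers $T$ and $N$, let
$$O_N=\{\pm\tfrac12,\pm\tfrac32,\dots,\pm(N-\tfrac12)\},\qquad L=\sum_{s\in O_{2N}}\frac1{|s|}.$$
Note that $L\to\infty$ as $N\to\infty$. For $w\in\mathbb Z^d$, the distribution $D_w$ draws $a$ uniformly from $[T]^{d-1}$, independently draws an offset $s\in O_{2N}$ with probability $1/(L|s|)$, and outputs
$$\big((a,\ w(a)+s),\ \operatorname{sgn}s\big). \tag{2}$$
It is realizable by $h_w$.

For $F:\mathbb R^d\to\mathbb R$, let $\|F\|_w^2=\mathbf E_{D_w}F(x)^2$, and define the linear functional
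$$\Lambda_w(F)=\mathbf E_a\ \frac1L\sum_{s\in O_N}\frac{F(a,w(a)+s)}{s}.$$
This is $\mathbf E_{D_w}yF(x)$ with the offsets $|s|>N$ left out. These offsets have probability at most $2/L$, so the Cauchy-Schwarz inequality gives
$$|\Lambda_w(F)|\le\|F\|_w,\qquad \big|\mathbf E_{D_w}yF(x)-\Lambda_w(F)\big|\le\sqrt{2/L}\ \|F\|_w. \tag{3}$$

### 4.2 Moving the Hyperplane

**Lemma 3.** *Let $V$ be a positive integer that divides $N$, and let $t$ be uniform on $[N/V]$. For any $w\in\mathbb Z^d$, any nonzero $v\in\mathbb Z^d$ with $|v(a)|\le V$ on $[T]^{d-1}$, and any $F$ with $\|F\|_w\le1$, we have*
$$\mathbf E_t\ \Lambda_{w+tv}(F)^2\ \le\ \frac2T+\frac{16\pi^2V}{L}.$$

**Proof.** Let $F_a(s)=F(a,w(a)+s)$ for $s\in O_{2N}$, and let $F_a(s)=0$ for the other half-integers. Define
$$\nu_a^2=\sum_s\frac{F_a(s)^2}{L|s|},\qquad J_a(k)=\frac1L\sum_{s\in O_N}\frac{F_a(k+s)}s\quad(k\in\mathbb Z).$$
We have $\mathbf E_a\nu_a^2\le1$. Since $|t\,v(a)|\le N$, the number $t\,v(a)+s$ belongs to $O_{2N}$ for every $s\in O_N$. Therefore
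$$\Lambda_{w+tv}(F)=\mathbf E_a\,J_a(t\,v(a))=Y_0+Y_1,$$
where $Y_0$ collects the values of $a$ with $v(a)=0$, and $Y_1$ collects the others.

A nonzero affine function vanishes on at most a fraction $1/T$ of $[T]^{d-1}$. As $|J_a(0)|\le\nu_a$, the Cauchy-Schwarz inequality gives $Y_0^2\le1/T$.

By Lemma 14 (in Appendix A), and because $|s|\le2N$ on $O_{2N}$,
$$\sum_kJ_a(k)^2\le\frac{4\pi^2}{L^2}\sum_sF_a(s)^2\le\frac{8\pi^2N}{L}\,\nu_a^2 .$$
When $v(a)\ne0$, the map $t\mapsto t\,v(a)$ is injective. Hence
$$\mathbf E_tY_1^2\le\mathbf E_a\,\frac VN\sum_kJ_a(k)^2\le\frac{8\pi^2V}L.$$
The result follows from $(Y_0+Y_1)^2\le2Y_0^2+2Y_1^2$. ∎

### 4.3 A General Theorem for Linear Spans of Voters

For a finite-dimensional space $\mathcal V$ of functions, let
$$\operatorname{cor}_D(\mathcal V)=\max\big\{\mathbf E_D\,yF(x):\ F\in\mathcal V,\ \mathbf E_DF(x)^2\le1\big\}.$$
To bound this quantity, it is not enough to show that each voter is weak. Voters may almost cancel each other, and what remains may have a tiny norm and be perfectly correlated with the label. This is the very situation that the C-bound rewards. The argument below handles it by using only the linear dependencies between voters, and never the size of their coefficients.

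**Theorem 4.** *For any $d,m,n\ge1$ and any $\eta>0$, there exist $T$, $N$ and a finite set $\mathcal W\subset\mathbb Z^d$ with the following property. Let $I_1,\dots,I_n\subseteq[m]$ each have fewer than $d$ elements. For each $\ell\in[n]$, let $f_\ell^S:\mathbb R^d\to\mathbb R$ be any function that depends on $S$ only through the examples indexed by $I_\ell$. Then, for $w$ uniform on $\mathcal W$,*
$$\mathbf E_w\ \mathbf E_{S\sim D_w^m}\ \operatorname{cor}_{D_w}\big(\operatorname{span}\{f_1^S,\dots,f_n^S\}\big)\ \le\ \eta.$$

**Proof.** *Step 1: a box of hyperplanes.* Fix an integer $K\ge16n/\eta^2$, and let $T=4K^n$. Consider any $a_1,\dots,a_m\in[T]^{d-1}$. For each $\ell$, the conditions
$$u_\ell(a_i)=0\quad\text{for all } i\in I_\ell \tag{4}$$
are fewer than $d$ homogeneous linear equations with integer coefficients. They thus have a nonzero solution $u_\ell\in\mathbb Z^d$. Multiplying these solutions by positive integers, we may assume that $\|u_\ell\|>K\sum_{\ell'<\ell}\|u_{\ell'}\|$. The set
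$$A=\{j_1u_1+\dots+j_nu_n:\ j_1,\dots,j_n\in[K]\}$$
then has exactly $K^n$ elements. Fix one such set for each of the finitely many choices of $(a_i)$ and $(I_\ell)$.

*Step 2: the remaining parameters.* Let $V$ be a positive integer that bounds $|(v'-v)(a)|$ for all these sets $A$, all $v,v'\in A$ and all $a\in[T]^{d-1}$. It does not depend on $N$. Choose a multiple $N$ of $V$ so large that
$$\frac2T+\frac{16\pi^2V}L\le K^{-n}\qquad\text{and}\qquad\sqrt{2/L}\le\frac\eta2. \tag{5}$$
Finally, let $\mathcal W=[W]^d$, with $W$ so large that the set $\mathcal W-tA$ has at most $2|\mathcal W|$ elements for all these sets $A$ and all $t\in[N/V]$.

*Step 3: a matrix of small rank.* A sample from $D_w^m$ is obtained through (2) from pairs $(a_i,s_i)_{i\le m}$ whose law does not depend on $w$. We fix these pairs and prove the bound conditionally on them. Let $A$ be the corresponding set from Step 1.

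For $w\in\mathbb Z^d$, let $S(w)$ be the resulting sample, and let $\mathcal V_w$ be the span of the functions $f_\ell^{S(w)}$. For $w\in\mathcal W$, let $F_w\in\mathcal V_w$ satisfy $\|F_w\|_w\le1$ and attain $\operatorname{cor}_{D_w}(\mathcal V_w)$. For $w\notin\mathcal W$, let $F_w=0$. For $w\in\mathbb Z^d$ and $t\in[N/V]$, define the $A\times A$ matrix
$$\mathbf X_{w,t}(v,v')=\Lambda_{w+tv'}(F_{w+tv}).$$

Write $v=\sum_\ell j_\ell u_\ell$. By (4), changing $j_\ell$ does not move the examples of $S(w+tv)$ indexed by $I_\ell$. So $f_\ell^{S(w+tv)}$ takes at most $K^{n-1}$ values as $v$ ranges over $A$. All the functions $F_{w+tv}$, for $v\in A$, therefore lie in one space of dimension at most $nK^{n-1}$. The rows of $\mathbf X_{w,t}$ are their images under one linear map, and hence
$$\operatorname{rank}\mathbf X_{w,t}\le nK^{n-1}. \tag{6}$$

*Step 4: the matrix is nearly diagonal.* Let $\|\cdot\|_{\mathrm F}$ denote the Frobenius norm. Shifting the summation variable by $tv$, we obtain
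$$\mathbf E_t\sum_{w\in\mathbb Z^d}\|\mathbf X_{w,t}\|_{\mathrm F}^2=\sum_{w\in\mathcal W}\ \sum_{v,v'\in A}\mathbf E_t\,\Lambda_{w+t(v'-v)}(F_w)^2\ \le\ 2|\mathcal W|K^n.$$
Indeed, each term with $v=v'$ is at most 1 by (3), and each other term is at most $K^{-n}$ by Lemma 3 and (5). Fix a value of $t$ for which $\sum_w\|\mathbf X_{w,t}\|_{\mathrm F}^2\le2|\mathcal W|K^n$.

The matrix $\mathbf X_{w,t}$ is zero unless $w\in\mathcal W-tA$. By (6), Lemma 15 (in Appendix A) and the Cauchy-Schwarz inequality,
$$K^n\sum_{w\in\mathcal W}\Lambda_w(F_w)=\sum_{w\in\mathbb Z^d}\operatorname{tr}\mathbf X_{w,t}\le\sqrt{nK^{n-1}}\ \sqrt{2|\mathcal W|}\ \sqrt{2|\mathcal W|K^n}.$$
Thus $\mathbf E_w\Lambda_w(F_w)\le2\sqrt{n/K}\le\eta/2$. Equations (3) and (5) then give $\mathbf E_w\operatorname{cor}_{D_w}(\mathcal V_w)\le\eta$. ∎

### 4.4 Lower Bounds for the C-bound and the Gibbs Risk

We now specialize Theorem 4 to majority votes.

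**Corollary 5.** *For any $d,m\ge1$, any reconstruction function of size $d-1$ with a finite message set, and any $\epsilon\in(0,1)$, there is a distribution $D$ realizable by $\mathcal L_d$ such that*
$$\Pr_{S\sim D^m}\big(\text{for all posteriors }Q:\ \ \mathcal C_Q^D\ge1-\epsilon\big)\ \ge\ 1-\epsilon.$$

**Proof.** Apply Theorem 4 to the $n=|\mathcal I_{d-1}|\,|\Sigma|$ voters, with $\eta=\epsilon^2$. For some $w$, the distribution $D=D_w$ gives their span an expected correlation of at most $\epsilon^2$. By Markov's inequality, this correlation is at most $\epsilon$ with probability at least $1-\epsilon$. Every $F_Q$ belongs to the span, so on this event $1-\mathcal C^D_Q\le\epsilon^2\le\epsilon$. ∎

Consequently, any upper bound on $\mathcal C_Q^D$ that holds with probability $1-\delta$ is at least $1-\epsilon$ with probability at least $1-\epsilon-\delta$. With $d=2$, this applies to PAC-Bound 3′ of Germain et al. (2015), whatever the similarity function. Choosing among finitely many similarity functions does not help, since the choice can be placed in the message. By (1), the conclusion also holds for the second-order oracle bounds of Masegosa et al. (2020) and Wu et al. (2021), which correspond to $\rho=1$ and to a general $\rho>0$.

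**Remark 6.** Corollary 5 concerns the C-bound and does not bound the zero-one risk from below. With a normalized affine kernel, some vote has zero risk as soon as the sample affinely spans $\mathbb R^d$, but the C-bound cannot detect it. Note also that $D$ depends on $m$. This is unavoidable for finitely supported distributions, since the voters $\pm I(x=x_i)$ reach a C-bound of zero once the sample covers the support.

With infinitely many messages, a message can describe a good halfspace outright, and the relevant cost becomes $\mathrm{KL}(Q\|P)$. The next result shows that no finite budget for this cost compensates for the missing example.

**Corollary 7.** *For any $d,m\ge1$, any reconstruction function of size $d-1$ with a countable message set, any prior $P$, any $\Gamma>0$ and any $\epsilon\in(0,1)$, there is a distribution $D$ realizable by $\mathcal L_d$ such that*
$$\Pr_{S\sim D^m}\big(\text{for all }Q\text{ with }\mathrm{KL}(Q\|P)\le\Gamma:\ \ R_D(G_Q)\ge\tfrac12-\epsilon\big)\ \ge\ 1-\epsilon.$$

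**Proof.** Let $\eta=\epsilon^2e^{-(\Gamma+1)/\epsilon}$, and apply Theorem 4 with $n=1$ to each voter $f=\mathcal R(S_{\mathbf i},\sigma)$. The family of distributions is the same for all voters. Since $|f|\le1$, we have $|\mathbf E_Dyf(x)|\le\operatorname{cor}_D(\operatorname{span}\{f\})$. Averaging over $P$, we find $D=D_w$ such that
$$\mathbf E_S\,\mathbf E_P\,|\mathbf E_Dyf(x)|\le\eta.$$

Let $\mathcal G_S$ be the set of pairs $(\mathbf i,\sigma)$ with $\mathbf E_Dyf(x)>\epsilon$. Two applications of Markov's inequality give $P(\mathcal G_S)\le\eta/\epsilon^2$ with probability at least $1-\epsilon$. By the data-processing inequality,
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal G_S)\ln\frac1{P(\mathcal G_S)}-\ln2.$$
On this event, $\mathrm{KL}(Q\|P)\le\Gamma$ implies $Q(\mathcal G_S)\le\epsilon$, and hence $\mu_1(M_Q^D)\le2\epsilon$. ∎

For $d=1$, this is a limitation of the kind found by Livni and Moran (2020), with different quantifiers. Their prior may depend on the distribution, and their conclusion concerns the output of a given algorithm. Here the prior is fixed first, and the conclusion holds for all posteriors.

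## 5. An Arbitrarily Small C-bound at the VC Dimension

In this section, $\mathcal H$ is any nonempty class of VC dimension at most $d$, with $d\ge1$. We define a voter of compression size $d$ (Section 5.1), show that its quasi-uniform votes approximate all votes over $\mathcal H$ (Section 5.2), and derive a guarantee for MinCq (Section 5.3).

### 5.1 A Voter with a Constant Leave-One-Out Margin

For $\mathbf x=(x_0,\dots,x_d)\in\mathcal X^{d+1}$, let $\Phi(\mathbf x)$ be the set of patterns $\chi\in\{-1,1\}^{d+1}$ that no $h\in\mathcal H$ produces on $\mathbf x$. This set is nonempty. For distinct points, this follows from the definition of the VC dimension. If two points coincide, any pattern that gives them opposite labels belongs to it.

**Definition 8.** Let $\kappa=2^{d+1}-1$. For $x_1,\dots,x_d\in\mathcal X$ and $\boldsymbol\tau\in\{-1,1\}^d$, define
$$r(x_1,\dots,x_d;\boldsymbol\tau)(x_0)=-\frac{d+1}{\kappa}\ \mathbf E_{\chi}\bigg[\chi_0\int_0^1\prod_{j=1}^d(1+t\,\tau_j\chi_j)\,dt\bigg],$$
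where $\chi$ is uniform on $\Phi(x_0,\dots,x_d)$.

The integral lies between $0$ and $\int_0^1(1+t)^d\,dt=\kappa/(d+1)$, so $r$ takes its values in $[-1,1]$. Given $h\in\mathcal H$, we denote the margin of this voter on the labels of $h$ by
$$g_{x_1,\dots,x_d}(x_0)=h(x_0)\ r\big(x_1,\dots,x_d;\,h(x_1),\dots,h(x_d)\big)(x_0).$$
For $\mathbf i\in[m]^d$, we write $x_{\mathbf i}=(x_{i_1},\dots,x_{i_d})$ and $g_{\mathbf i}=g_{x_{\mathbf i}}$. In the rest of this section, $\mathbf i$ is uniform on $[m]^d$, and inner products and norms are taken in $L_2(S)$.

**Lemma 9.** *For any sample $S$, any $h\in\mathcal H$ and any function $u:\mathcal X\to\mathbb R$, we have*
$$\mathbf E_{\mathbf i}\Big[u(x_{i_1})\cdots u(x_{i_d})\ \langle u,g_{\mathbf i}\rangle\Big]=\frac{\langle u,1\rangle^{d+1}}{\kappa}.$$

**Proof.** Fix any $\mathbf x\in\mathcal X^{d+1}$ and $\chi\in\Phi(\mathbf x)$, and let $p(t)=\prod_{j=0}^d(1+t\,h(x_j)\chi_j)$. We have $p(0)=1$. We also have $p(1)=0$, because $h$ disagrees with $\chi$ on some coordinate. Integrating $p'$ over $[0,1]$ gives
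$$\sum_{i=0}^dh(x_i)\chi_i\int_0^1\prod_{j\ne i}(1+t\,h(x_j)\chi_j)\,dt=-1.$$
Permuting $\mathbf x$ permutes the coordinates of the patterns of $\Phi(\mathbf x)$ in the same way. Averaging over $\chi$ therefore yields
$$\frac1{d+1}\sum_{i=0}^dg_{\mathbf x_{-i}}(x_i)=\frac1\kappa, \tag{7}$$
where $\mathbf x_{-i}$ is $\mathbf x$ without its $i$th point.

Now draw the $d+1$ points independently from $S$, multiply (7) by $\prod_{j=0}^du(x_j)$, and take expectations. By exchangeability, the $d+1$ terms on the left have the same expectation, which is the left side of the lemma. ∎

The usual one-inclusion guarantee is an inequality, which can only be multiplied by nonnegative weights. Equation (7) is an equality, so $u$ may change sign. This allows us to take for $u$ the residual of a least-squares fit.

### 5.2 From a VC Class to Quasi-Uniform Majority Votes

For $\mathbf i\in[m]^d$ and $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_d)\in\{-1,1\}^{d+1}$, let
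$$\mathcal R_{\mathcal H}(S_{\mathbf i},\boldsymbol\sigma)=\sigma_0\ r(x_{\mathbf i};\ \sigma_0\sigma_1,\dots,\sigma_0\sigma_d),$$
and let $\mathcal R_{\mathcal H}$ be zero on sequences of other lengths. This reconstruction function has size $d$, is self-complemented, and ignores the labels.

Let $P$ be uniform on $[m]^d\times\{-1,1\}^{d+1}$. Writing $\tau_j=\sigma_0\sigma_j$, the quasi-uniform posteriors are the distributions $Q=(1+\sigma_0\gamma_{\mathbf i,\boldsymbol\tau})P$ with $|\gamma_{\mathbf i,\boldsymbol\tau}|\le1$. They give
$$F_Q=2^{-d}\ \mathbf E_{\mathbf i}\sum_{\boldsymbol\tau}\gamma_{\mathbf i,\boldsymbol\tau}\ r(x_{\mathbf i};\boldsymbol\tau). \tag{8}$$

**Theorem 10.** *Let $\epsilon\in(0,1]$ and $\theta=2^{-3d-2}\epsilon^{d+1/2}$. For any sample $S$ and any convex combination $F$ of classifiers of $\mathcal H$, there is a quasi-uniform posterior $Q$ on the voters of $\mathcal R_{\mathcal H}$ such that*
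$$\|F-F_Q/\theta\|^2\le\epsilon.$$

**Proof.** The quasi-uniform posteriors form a convex set, and $F_Q$ is linear in $Q$. It thus suffices to treat $F=h\in\mathcal H$. Let $\beta=4^{d+1}\epsilon^{-d-1/2}$, and consider the compact convex set
$$Z=\{\mathbf E_{\mathbf i}\,\alpha_{\mathbf i}g_{\mathbf i}:\ |\alpha_{\mathbf i}|\le\beta\text{ for all }\mathbf i\}\subset L_2(S).$$
Let $z=\mathbf E_{\mathbf i}\alpha_{\mathbf i}g_{\mathbf i}$ be the projection of the constant function $1$ on $Z$, and let $u=1-z$. By the characterization of projections, $z$ maximizes $\langle u,\cdot\rangle$ over $Z$. Hence
$$\bar u:=\langle u,1\rangle=\|u\|^2+\langle u,z\rangle=\|u\|^2+\beta\,\mathbf E_{\mathbf i}|\langle u,g_{\mathbf i}\rangle|. \tag{9}$$

We apply Lemma 9 with the Cauchy-Schwarz inequality, then the bound $|\langle u,g_{\mathbf i}\rangle|\le\|u\|$, and then (9):
$$\frac{\bar u^{\,2d+2}}{\kappa^2}\le\|u\|^{2d}\ \mathbf E_{\mathbf i}\langle u,g_{\mathbf i}\rangle^2\le\|u\|^{2d+1}\ \mathbf E_{\mathbf i}|\langle u,g_{\mathbf i}\rangle|\le\|u\|^{2d+1}\,\frac{\bar u}\beta.$$
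If $u\neq0$, then $\bar u\ge\|u\|^2>0$ by (9), and therefore
$$\|u\|^{2d+1}\le\frac{\bar u^{\,2d+1}}{\|u\|^{2d+1}}\le\frac{\kappa^2}\beta\le\epsilon^{d+1/2}.$$
So $\|u\|^2\le\epsilon$ in all cases.

In (8), set $\gamma_{\mathbf i,\boldsymbol\tau}=\alpha_{\mathbf i}/\beta$ when $\boldsymbol\tau$ is the labeling of $x_{\mathbf i}$ by $h$, and $\gamma_{\mathbf i,\boldsymbol\tau}=0$ otherwise. Since $\theta=1/(2^d\beta)$, we obtain $F_Q=\theta hz$. Thus $\|h-F_Q/\theta\|^2=\|u\|^2\le\epsilon$. ∎

Theorem 43 of Germain et al. (2015) turns any vote over $2n$ self-complemented voters into a quasi-uniform one, and shrinks the margin by a factor of at most $n$. Theorem 10 is an approximate counterpart for infinite classes, with a factor that depends only on $d$ and $\epsilon$. It makes no assumption on the labels. If $F$ has empirical C-bound $c$ and $\|F\|>0$, then (1) and the triangle inequality give
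$$\sqrt{\mathcal C_Q^S}\le\sqrt c+\frac{\sqrt\epsilon}{\|F\|}.$$

**Remark 11.** Without alignment, the approximation holds at every sample point. More precisely, some combination of the $g_{\mathbf i}$ with total absolute weight at most $\kappa\epsilon^{-d}$ is within $\epsilon$ of $1$ on all of $S$. Otherwise, the separation theorem would give a function $u$ with $\mathbf E_S|u|=1$ and
$$\langle u,1\rangle>\epsilon+\kappa\epsilon^{-d}\max_{\mathbf i}|\langle u,g_{\mathbf i}\rangle|.$$
By Lemma 9, the last term is at least $\epsilon^{-d}\langle u,1\rangle^{d+1}>\langle u,1\rangle$, a contradiction.

### 5.3 A Guarantee for MinCq

**Theorem 12.** *Let $\epsilon\in(0,\frac14]$, $\delta\in(0,1]$ and $\mu=8^{-(d+1)}\epsilon^{d+1/2}$, and let $m$ satisfy $\Delta:=\Delta_{d+1}\le\epsilon\mu^2$. For any distribution $D$ realizable by $\mathcal H$, MinCq with the voters of $\mathcal R_{\mathcal H}$ and the parameter $\mu$ is almost surely feasible. With probability at least $1-\delta$, its output $Q$ satisfies $\mu_1(M_Q^D)\ge\mu/2$ and*
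$$R_D(B_Q)\ \le\ \mathcal C_Q^D\ \le\ 1-\frac{(\mu-\Delta)^2}{\mu_2(M_Q^S)+\Delta}\ \le\ 3\epsilon.$$

**Proof.** Apply Theorem 10 to a classifier $h$ that labels $S$ correctly, and note that $\theta=2\mu$. We obtain a quasi-uniform $Q'$ with $\mathbf E_S(1-M_{Q'}/\theta)^2\le\epsilon$. Hence
$$\mathcal C^S_{Q'}\le\epsilon\qquad\text{and}\qquad\mu_1(M^S_{Q'})\ge\theta(1-\sqrt\epsilon)\ge\mu.$$
Scaling down the coefficients $\gamma$ in (8) makes the empirical margin exactly $\mu$ and leaves the C-bound unchanged. So MinCq is feasible, and its output satisfies $\mu_2(M_Q^S)\le\mu^2/(1-\epsilon)$.

We apply Theorem 2 with $\lambda=d+1$, which accommodates our messages of $d+1$ bits. The prior remains supported on sequences of length $d$, and the condition $m\ge4\lambda$ follows from $\Delta\le1$. This gives $\mu_1(M_Q^D)\ge\mu-\Delta\ge\mu/2$, as well as the middle inequality of the statement. Finally,
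$$(\mu-\Delta)^2\ge(1-\epsilon)\mu^2\qquad\text{and}\qquad\mu_2(M_Q^S)+\Delta\le\frac{\mu^2}{(1-\epsilon)^2},$$
so the bound is at most $1-(1-\epsilon)^3\le3\epsilon$. ∎

A sample of size $\epsilon^{-O(d)}\ln(2/\delta)$ satisfies the hypothesis, whatever the class and the distribution. By Corollary 5, no sample size suffices for $\mathcal L_d$ when each voter has one example fewer.

## 6. The Margin of Aligned Posteriors Is Necessarily Small

The margin in Theorem 12 is exponentially small in $d$. We now show that this is forced by alignment, whatever the voters.

**Theorem 13.** *For any $\lambda\ge d\ge1$, any $m\ge1$, any self-complemented reconstruction function of size $\lambda$, any prior $P$ and any $\epsilon\in(0,\frac14]$, there is a distribution $D$ realizable by $\mathcal L_d$ such that*
$$\Pr_{S\sim D^m}\left(\text{for all }Q\text{ aligned on }P\text{ with }\mathcal C_Q^D\le\epsilon:\ \ \mu_1(M_Q^D)\le5\binom\lambda d(4\epsilon)^d\right)\ge\frac12.$$

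**Proof.** Let $p=4\epsilon$ and $q=\binom\lambda dp^d$. Take the family $(D_w)_{w\in\mathcal W}$ of Theorem 4, with $n=1$ and $\eta=q/4$. Let $z_0$ be a positive example that lies above all the hyperplanes of $\mathcal W$. Let $\widetilde D_w$ draw from $D_w$ with probability $p$, and output $z_0$ otherwise. It is realizable by $h_w$.

A sample from $\widetilde D_w^m$ is obtained from a sample of $D_w^m$ by keeping each example independently with probability $p$ and replacing the others by $z_0$. Fix $(\mathbf i,\sigma)$, and let $f$ be the corresponding voter. The probability that at least $d$ distinct indices of $\mathbf i$ are kept is at most $q$. Conditionally on any other set of kept indices, $f$ depends on fewer than $d$ of the original examples, and Theorem 4 applies. Hence
$$\mathbf E_w\ \mathbf E_{S\sim\widetilde D_w^m}\ \mathbf E_P\,|\mathbf E_{D_w}yf(x)|\le q+\eta=\tfrac54q.$$

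Choose $w$ for which the inner expectation is at most $\frac54q$, and let $D=\widetilde D_w$. By Markov's inequality, $\mathbf E_P|\mathbf E_{D_w}yf(x)|\le\frac52q$ with probability at least $\frac12$. This absolute value is the same for $f$ and $-f$, so it has the same mean under $P$ and under any aligned $Q$. On this event, every aligned $Q$ thus satisfies $\mathbf E_{D_w}M_Q\le\frac52q$.

Suppose now that $\mathcal C^D_Q\le\epsilon$, and let $\rho>0$ be the minimizer in (1). Then $p\,\mathbf E_{D_w}(1-\rho M_Q)^2\le\epsilon$, so Jensen's inequality gives $\rho\,\mathbf E_{D_w}M_Q\ge\frac12$. On the other hand, $\rho\,\mu_1(M^D_Q)=1-\mathcal C_Q^D\le1$. Therefore $\mu_1(M_Q^D)\le2\,\mathbf E_{D_w}M_Q\le5q$. ∎

For $\lambda=d$, Theorems 12 and 13 place the best margin that aligned posteriors can guarantee, together with a C-bound of $\epsilon$, between $2^{-O(d)}\epsilon^{d+1/2}$ and $5(4\epsilon)^d$. Moreover, since $\binom\lambda d\le(e\lambda/d)^d$, this margin stays below $5\cdot2^{-d}$ for all sizes $d\le\lambda\le d/(8e\epsilon)$.

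## 7. Conclusion

The sample-compressed analysis of Germain et al. (2015) has a sharp threshold. With $d$ examples per voter, MinCq and the bounds without KL divergence cover every class of VC dimension $d$. With $d-1$ examples per voter, the true C-bound can be arbitrarily close to 1 for halfspaces, at every sample size and for every finite set of messages.

Three questions remain open. First, our two bounds on the margin differ by a factor $2^{O(d)}/\sqrt\epsilon$. Second, the hard distributions use very large coordinates, and we have not determined the precision at which the obstruction appears. Third, the threshold $d$ is a worst case over classes. Some classes of large VC dimension, such as finite ones, need no compression at all, and it would be interesting to characterize the least compression size of a given class.

## Appendix A. Auxiliary Mathematical Results

Both lemmas are classical. The first is a truncated form of Hilbert's inequality.

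**Lemma 14.** *For any $N\ge1$ and any finitely supported $\phi:\mathbb Z+\frac12\to\mathbb R$, we have*
$$\sum_{k\in\mathbb Z}\bigg(\sum_{s\in O_N}\frac{\phi(k+s)}s\bigg)^2\le4\pi^2\sum_s\phi(s)^2.$$

**Proof.** By Parseval's identity, it suffices to show that $\psi(\omega)=\sum_{s\in O_N}e^{is\omega}/s$ has modulus at most $2\pi$ on $[-\pi,\pi]$. As $\psi$ is odd, we may assume that $\omega\ge0$. Differentiating and summing the geometric series gives
$$\psi(\omega)=i\int_0^\omega\frac{\sin Nu}{\sin(u/2)}\,du.$$
The integrand alternates in sign on consecutive intervals of length $\pi/N$. The areas of these arches decrease, because $\sin(u/2)$ increases on $[0,\pi]$. The integral thus lies between $0$ and the area of the first arch, which is at most $(\pi/N)\cdot2N=2\pi$. ∎

**Lemma 15.** *For any real square matrix $\mathbf X$, we have $\operatorname{tr}\mathbf X\le\sqrt{\operatorname{rank}\mathbf X}\ \|\mathbf X\|_{\mathrm F}$.*

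**Proof.** The trace is at most the sum of the nonzero singular values. Apply the Cauchy-Schwarz inequality to this sum. ∎

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 1992.

M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In *ICML*, 2006.

M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. In *RANDOM*, 2012.

L. Breiman. Random forests. *Machine Learning*, 2001.

Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 1995.

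J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16:787–860, 2015.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS*, 2006.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In *NeurIPS*, 2020.

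A. R. Masegosa, S. S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*, 2020.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

B. I. P. Rubinstein, P. L. Bartlett, and J. H. Rubinstein. Shifting, one-inclusion mistake bounds and tight multiclass expected risk bounds. In *NIPS*, 2006.

R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.

R. S. Wenocur and R. M. Dudley. Some special Vapnik-Chervonenkis classes. *Discrete Mathematics*, 1981.

Y.-S. Wu, A. R. Masegosa, S. S. Lorenzen, C. Igel, and Y. Seldin. Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In *NeurIPS*, 2021.
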